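# DAMP: Uplink–Accuracy Trade-off for Client-Wise Stationarity in Nonsmooth Federated Learning with Layer Pruning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge devices in Federated Learning (FL) save uplink energy by taking local steps and omitting layers from their uploads. The FLEAT bound of Dogani et al. relates both choices to the learning error, but it requires smoothness. We prove an error bound for Lipschitz nonconvex losses with unbiased, bounded-variance subgradients and device-specific local steps and pruning ratios. Accuracy is measured by client-wise $(\delta,\epsilon)$-stationarity, a relaxation of Goldstein stationarity in which each client averages its own subgradients within distance $\delta$ of the model. Consider $K$ clients with $G$-Lipschitz losses, an initial gap $\Delta\ge G\delta$, and $\kappa=G/\epsilon\ge1$. With enough local steps, our method DAMP (Damped Anchoring with Masked Payloads) uploads the equivalent of $O(\frac{\Delta}{\delta\epsilon}\min\{\sqrt{K\kappa},\,\kappa\log^2R\})$ models in expectation over its $R$ rounds. The best earlier dimension-free bound known to us is $O(\frac{\Delta}{\delta\epsilon}\kappa^2)$, which holds for the stronger, standard criterion. For $K\ge2$ equally weighted clients and sufficiently small $\epsilon$, our bound is optimal up to the logarithmic factor among zero-respecting protocols that upload whole layers. For this class, with noise at most $G$, we also determine the number of rounds for every local-step budget and pruning ratio, up to constants when $K\le\kappa$ and up to a squared logarithm otherwise.**

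***Index Terms*—Federated Learning, Layer Pruning, Nonsmooth Nonconvex Optimization, Uplink Energy**

## I. Introduction

In FL, devices train a shared model by exchanging updates with a server [2]. On battery-powered hardware, each upload has an energy price. FLEAT [1] controls this price through two parameters per device: the number $\tau$ of local steps and the fraction $p$ of the update left unsent. Its main theorem bounds the error in terms of these parameters, and a corollary states an $O(1/\sqrt R)$ rate for the squared gradient norm.

**Challenges:** The first difficulty is smoothness, which the analysis assumes and the ReLU networks evaluated in [1] lack. The standard remedy for pruning error also depends on it. That remedy predicts a client's next gradient from its earlier ones, and subgradients can change abruptly.

The second difficulty is bias. Take four scalar layers and two equally weighted clients with losses $\pm2w(2)+\sin w(3)$. Use exact gradients, $\tau=1$ and $p=1/4$. At $w=0$, FLEAT's importance rule omits layer 3 on both clients, and the uploads of layer 2 cancel. The model never moves, although the gradient has norm one. Thus the stated rate does not hold for all choices of $(\tau,p)$. Similar failures are known for other greedy compressors [3].

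**Our Proposal:** Each client keeps its own model, tied to the server's model by a coupling force. It uploads randomly selected layers of this force, or of a filtered version of it. The coupling has memory, chosen so that variation of the force is paid for by a decrease of the loss. The forces are therefore predictable on average, even when the subgradients are not.

**Our Contribution.** We bound the pruning error without smoothness and prove lower bounds on the uplink volume. Under Assumptions 1–2 and for the client-wise criterion (1), our findings are as follows.

- *Error bound.* The pruning cost in Theorem 1 is a maximum over devices of weighted terms, so it does not accumulate across devices.
- *Uplink volume.* With enough local steps, the total volume scales as $\delta^{-1}\min\{\sqrt K\epsilon^{-3/2},\epsilon^{-2}\}$, up to logarithms, in place of $\delta^{-1}\epsilon^{-3}$ (Corollary 2).
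- *Optimality.* In the parameter range of Theorem 2, no zero-respecting choice of layers, including an importance-based one, improves this worst-case volume by more than a squared logarithm.

## II. Related Work

**Smooth FL with compressed uploads.** FLEAT builds on the local-update analysis of [4] and on layer-wise pruning [5]. DIANA [6] and MARINA [7] reduce compression variance by sending gradient differences. EF21-SGDM [8] and SCAFCOM [9] handle biased compression under arbitrary heterogeneity, and lower bounds appear in [10]. These results require smoothness. For smooth losses, several of them give a linear speedup in $K$, which our bound does not.

**Nonsmooth nonconvex optimization.** Zhang et al. [11] initiated the complexity theory of Goldstein stationarity. Online-to-nonconvex conversion [12] attains it with $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients. Sampling one client per round turns this into a bound on rounds and uploads. Kornowski [13] showed that exact gradients do not improve the query count for zero-respecting methods. Distributed versions [14]–[16] have the same $\delta^{-1}\epsilon^{-3}$ dependence in their communication bounds. Compressed subgradient methods are studied in [17], and sums of Goldstein subdifferentials appear in constrained optimization [18].

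**Techniques we build on.** Our local solver adapts [12]. The coupling follows elastic averaging [19], with primal–dual extrapolation [20] and the two time scales of gradient sliding [21]. Negative regret terms are exploited within online-to-nonconvex conversion in [22]. One of our encoders is that of DIANA. The other uses the square-root factorization from private continual counting [23]. The memory term is a discrete form of linear viscoelastic damping. The lower bounds use zero-chains [24], alternating ownership of links [25], and nested chains as in [13].

**Positioning and key distinctions.** The new step is to match the memory of the coupling to the encoder, so that descent itself controls the pruning variance. Table I compares the resulting bounds.

TABLE I. DIMENSION-FREE BOUNDS FOR LIPSCHITZ LOSSES, WITH $G$ AND $\Delta$ FIXED AND LOGARITHMS OMITTED.

| Result | Criterion | Rounds | Total uplink volume |
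|---|---|---|---|
| [12] with client sampling | standard | $\delta^{-1}\epsilon^{-3}$ | $\delta^{-1}\epsilon^{-3}$ |
| DAMP, enough local steps | client-wise | $\delta^{-1}\epsilon^{-3/2}$ | $\delta^{-1}\min\{\sqrt K\epsilon^{-3/2},\epsilon^{-2}\}$ |
| Zero-respecting lower bound | client-wise | $\delta^{-1}\epsilon^{-3/2}$ | $\delta^{-1}\min\{\sqrt K\epsilon^{-3/2},\epsilon^{-2}\}$ |

## III. System Model

### A. Entities, Data, and Notation

Device $k\in[K]$ has a loss $F_k$ and a weight $q_k>0$, with $\sum_kq_k=1$. The objective is $F=\sum_kq_kF_k$. A model $w=(w(1),\dots,w(L))$ has $L$ layers, and training starts at $w_0=0$. We write $\Pi_a$ for projection onto the Euclidean ball of radius $a$ about the origin.

Let $\partial$ denote the Clarke subdifferential. The Goldstein subdifferential is $\partial_\delta f(w)=\operatorname{conv}\bigcup_{\|y-w\|\le\delta}\partial f(y)$. We measure the error by

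$$\mathcal S_\delta(w)=\operatorname{dist}\Big(0,\ \sum_kq_k\,\partial_\delta F_k(w)\Big).\tag{1}$$

This quantity is at most the standard measure $\operatorname{dist}(0,\partial_\delta F(w))$, and the two agree when the losses are identical. If every $F_k$ has an $L_{\rm s}$-Lipschitz gradient, then

$$\|\nabla F(w)\|\le\mathcal S_\delta(w)+L_{\rm s}\delta.\tag{2}$$

### B. Round Timeline and Layer Pruning

In each round, device $k$ takes $\tau_k\ge1$ local steps and uploads the layers selected by a mask $m_r^k\in\{0,1\}^L$. The server then broadcasts its full model.

In DAMP, masks are independent of the past and independent across devices. Layer $l$ is selected with a fixed probability $\rho_k(l)$, and $\rho_k=\min_l\rho_k(l)>0$. Selections within one mask may be dependent. For uniform probabilities, the expected pruning ratio is $p_k=1-\rho_k$. FLEAT's structural rules can be imposed whenever they are compatible with these probabilities, but our analysis does not need them. Define

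$$(\mathcal Q_r^kv)(l)=m_r^k(l)\,v(l)/\rho_k(l).$$

### C. Communication and Energy Models

The *uplink volume* $Q_k$ is the total size of device $k$'s uploads divided by the model size $b_0$. In the model of [1], its uplink energy is $P^k_{\rm send}b_0Q_k/\mathrm{BW}_k^\uparrow$, where $P^k_{\rm send}$ is the transmit power and $\mathrm{BW}_k^\uparrow$ the throughput. Its computation and download energies are proportional to $\tau_kR$ and $R$.

## IV. DAMP

### A. Overview and Structure

Training lasts $R=JN$ rounds, grouped into $J$ windows of $N$ rounds. With $G_k$ and $\sigma_k$ as in Assumptions 1–2 below, set

$$\ell=2+\ln R,\qquad U=\frac{\delta}{16N},\qquad \lambda_k=\frac{16G_k}{\delta},$$

$$M_k=9G_k^2+\sigma_k^2,\qquad \mu_k=16\lambda_k+\frac1U\sqrt{\frac{NM_k}{\tau_k}}.$$

In round $r$, device $k$ computes a force $e_r^k$, and the server forms an estimate $\hat e_r^k$. The device uses one of two encoders, each with its own lag weights $\theta_j^k$, $j\ge1$.

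*Type A, used if $\rho_kN\ell^2\ge1$.* The device uploads the selected layers of $e_r^k$. The server sets $\hat e_r^k=h_r^k+\mathcal Q_r^k(e_r^k-h_r^k)$. It obtains $h_{r+1}^k$ by overwriting the selected layers of $h_r^k$ with those of $e_r^k$, starting from $h_0^k=0$. The weights are $\theta_j^k=\rho_k^2(1-\rho_k)^{j-1}$.

*Type B, used otherwise.* Write $(1-x)^{\pm1/2}=\sum_{j\ge0}\psi_j^\pm x^j$. The device uploads the selected layers of $v_r^k=\sum_{j=0}^r\psi_j^+e_{r-j}^k$. The server sets $\hat e_r^k=\sum_{j=0}^r\psi_j^-\mathcal Q_{r-j}^kv_{r-j}^k$. The weights are $\theta_j^k=1/(\ell j^2)$ for $j<R$, $\theta_R^k=1/(\ell R)$, and zero for $j>R$.

In both cases $\sum_jj\theta_j^k\le1$. With empty maxima equal to zero, define

$$c_j^k=\frac1{\lambda_k}\Big(\mathbf 1\{j=0\}+\sum_{i>j}\theta_i^k\Big),\qquad \alpha=24\max_{k\text{ of type A}}\frac{q_k\lambda_k}{\rho_k^2},\qquad \mu_0=4\alpha+4\sum_kq_k\lambda_k.$$

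**Algorithm 1: DAMP.** Initialize the local models $y_0^k$, the local velocities $u^k$, and all quantities with negative round index to zero. For $r=0,\dots,R-1$:

1. Device $k$ computes
$$\zeta_r^k=y_r^k+d_{r-1}^k-w_r-\omega_{r-1},\qquad e_r^k=\Pi_{2G_k}\Big[\frac1{c_0^k}\Big(\zeta_r^k-\sum_{j\ge1}c_j^ke_{r-j}^k\Big)\Big],$$
and sends its masked message.
2. Starting from $y=y_r^k$, it repeats the following $\tau_k$ times. Draw $s$ uniformly from $[0,1]$, obtain a stochastic subgradient $g$ at $y+su^k/\tau_k$, and update, in this order,
$$y\leftarrow y+\frac{u^k}{\tau_k},\qquad u^k\leftarrow\Pi_U\Big[u^k-\frac1{\tau_k}\Big(\frac{g+e_r^k}{\mu_k}+\frac{u^k-d_{r-1}^k}{4}\Big)\Big].$$
It then sets $y_{r+1}^k=y$ and $d_r^k=y_{r+1}^k-y_r^k$.
3. The server sets $\omega_r=\Pi_U[\omega_{r-1}+\mu_0^{-1}\sum_kq_k\hat e_r^k]$ and broadcasts $w_{r+1}=w_r+\omega_r$.

The output $\hat w$ is drawn uniformly from $w_0,w_N,\dots,w_{(J-1)N}$.

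### B. Upper Bound on Learning Error

*1) Assumptions:*

**Assumption 1** (Lipschitz losses). Each $F_k$ is $G_k$-Lipschitz with $G_k>0$, and $F(0)-\inf F\le\Delta$. We write $\bar G=\sum_kq_kG_k$.

**Assumption 2** (Stochastic subgradients). Given the past, a query by device $k$ at $x$ has mean $g_k(x)$ and variance at most $\sigma_k^2$. Here $g_k(x)\in\partial F_k(x)$ is a measurable selection such that, for all $x,u$,

$$F_k(x+u)-F_k(x)=\int_0^1\langle g_k(x+su),u\rangle\,ds.$$

This identity holds for differentiable Lipschitz losses. It also holds for every measurable selection when the loss is Lipschitz and semialgebraic or, more generally, definable [26, Thm. 5.8].

*2) Variation-Driven Pruning Model:* Extend $e_r^k$ by zero outside $0\le r<R$, and define

$$V_j^k=\sum_{r\in\mathbb Z}\|e_r^k-e_{r-j}^k\|^2,\qquad \mathcal V_k=\sum_{j\ge1}\theta_j^kV_j^k.$$

The first lemma bounds the pruning error by $\mathcal V_k$. The second shows that the coupling dissipates the same quantity. Both are proved in Appendix A.

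**Lemma 1** (Pruning distortion). *The errors $\hat e_r^k-e_r^k$ of distinct devices are uncorrelated, and for type A they are martingale differences. Moreover,*

$$\sum_{r=0}^{R-1}\mathbb E\|\hat e_r^k-e_r^k\|^2\le\begin{cases}12\,\mathbb E\mathcal V_k/\rho_k^2&\text{for type A},\\ \ell^2\,\mathbb E\mathcal V_k/\rho_k&\text{for type B}.\end{cases}$$

**Lemma 2** (Work of the coupling). *On every sample path,*

$$\sum_{r=0}^{R-1}\langle e_r^k,d_r^k-\omega_r\rangle\ge G_k\|y_R^k-w_R\|-\frac{G_k\delta}{2}+\frac{\mathcal V_k}{2\lambda_k}-\lambda_k\sum_{r=0}^{R-1}\big(\|d_r^k-d_{r-1}^k\|^2+\|\omega_r-\omega_{r-1}\|^2\big).$$

*3) Theoretical Error Bound:*

**Theorem 1** (Upper Bound with Pruning). *Under Assumptions 1–2, for all $\delta>0$ and all integers $J,N\ge1$,*

$$\begin{aligned}\mathbb E\,\mathcal S_\delta(\hat w)\le{}&\frac{64N(\Delta+\bar G\delta)}{\delta R}+18\sum_kq_k\sqrt{\frac{M_k}{N\tau_k}}+\frac{192\bar G}{N^2}\\&+880\max_k\,q_kG_k\min\Big\{\frac1{(\rho_kN)^2},\ \frac{\ell^2}{\rho_kN}\Big\}.\end{aligned}\tag{3}$$

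*Proof Sketch.* We add regret inequalities for the velocities of the clients and the server. Their cross terms form the left side of Lemma 2, whose dissipation absorbs the errors of Lemma 1. A geometric argument then converts the remaining terms into (1). Appendix A-C gives the full proof. □

The four terms account for the initial gap, local computation, synchronization and pruning.

**Corollary 1** (Smooth Losses). *Suppose also that each $F_k$ has an $L_{\rm s}$-Lipschitz gradient, that $q_k=1/K$, and that the devices share the values $G,\sigma,\tau,\rho$. For $0<\epsilon\le G$, DAMP achieves $\mathbb E\|\nabla F(\hat w)\|\le2\epsilon$ with*

$$R=O\Big(\frac{L_{\rm s}\Delta+G\epsilon}{\epsilon^2}\Big[\frac{G^2+\sigma^2}{\tau\epsilon^2}+\sqrt{\frac G\epsilon}\Big(1+\frac1{\rho\sqrt K}\Big)\Big]\Big).$$

*Proof.* Set $\delta=\epsilon/L_{\rm s}$. Take $J$ and $N$ to be large constant multiples of the two factors, rounded up, and apply (3) and (2). □

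This gives the $\epsilon^{-4}$ order stated in [1], in the first moment and for smooth local losses. The leading term decreases with $\tau$ and does not involve pruning.

### C. Solution to Find $\tau_k$ and $p_k$

Since the last term of (3) is a maximum, each device can set its pruning ratio separately.

**Corollary 2** (Closed-form Parameters). *Under Assumptions 1–2, let $0<\epsilon\le\bar G$, $\kappa=\bar G/\epsilon$ and $x_k=3520\,q_kG_k/\epsilon$. Use uniform layer probabilities and*

$$J=\Big\lceil\frac{256(\Delta+\bar G\delta)}{\delta\epsilon}\Big\rceil,\quad N=\lceil60\sqrt\kappa\,\rceil,\quad \tau_k=\Big\lceil\frac{72^2M_k}{N\epsilon^2}\Big\rceil,\quad 1-p_k=\frac{\min\{\sqrt{x_k},\ \ell^2x_k\}}{N}.$$

*Then $\mathbb E\,\mathcal S_\delta(\hat w)\le\epsilon$, $\ \mathbb EQ_k=J\min\{\sqrt{x_k},\ell^2x_k\}$, and*

$$\sum_k\mathbb EQ_k=O\Big(\frac{\Delta+\bar G\delta}{\delta\epsilon}\min\{\sqrt{K\kappa},\ \kappa\ell^2\}\Big).$$

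*Proof.* We have $\sqrt{x_k}\le N$, so the probabilities are valid. Each term of (3) is at most $\epsilon/4$. Finally, $\mathbb EQ_k=\rho_kR$, $\sum_kx_k=3520\kappa$ and $\sum_k\sqrt{x_k}\le(K\sum_kx_k)^{1/2}$. □

Thus $K$ equal devices can each keep only about a $K^{-1/2}$ fraction of their layers without changing the order of the round count.

### D. Computational Complexity Analysis

A local step costs one subgradient and a constant number of vector operations. Type A stores a constant number of vectors per device, because its weights are geometric. A direct implementation of type B stores the history of forces and messages. With the parameters of Corollary 2, every device performs $O(\delta^{-1}\epsilon^{-3})$ steps. The uplink savings therefore come with more total computation than client sampling requires.

## V. Performance Limits

We use the zero-respecting model [10], [24]. A party *knows* a coordinate once it has been nonzero in a subgradient or message that the party received. Queries, messages and the server's output must be supported on known coordinates. An upload of a layer carries only coordinates of that layer and is charged the layer's full size. The server broadcasts once per round.

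Protocols may be randomized and may choose layers adaptively. Both FLEAT and DAMP belong to this class.

**Theorem 2** (Lower Bounds). *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $q_k=1/K$, $\kappa=G/\epsilon$ and*

$$G\delta\le\Delta\le c\,G^2\delta/\epsilon.\tag{4}$$

*Fix $L\ge1$. Consider a zero-respecting protocol with $R$ rounds and at most $\tau$ queries per device per round. Suppose it achieves $\mathbb E\,\mathcal S_\delta(\hat w)\le\epsilon$ on all instances, of any dimension, that have $L$ equal-sized layers and satisfy Assumptions 1–2 with $G_k=G$ and $\sigma_k=0$. Then on some such instance*

$$\sum_k\mathbb EQ_k\ge c\,\frac{\Delta}{\delta\epsilon}\min\{\sqrt{K\kappa},\ \kappa\}.$$

*Moreover, $R\ge c\,\frac{\Delta}{\delta\epsilon}\max\{\sqrt\kappa,\ \kappa^2/\tau\}$.*

*Proof Sketch.* We place many chains in parallel. All clients share their nonconvex parts, so the radius $\delta$ must be spread across the chains. The links within each chain alternate between two groups of clients, which forces those groups to upload. Appendix B gives the full proof. □

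**Corollary 3** (Round Complexity). *In the setting of Theorem 2, allow $\sigma_k\le G$ and require $\sum_k\mathbb EQ_k\le(1-p)KR$, where $0\le p<1$. Let $R^*$ be the least number of rounds that suffices for a zero-respecting protocol, and put*

$$R_0=\frac{\Delta}{\delta\epsilon}\Big[\frac{\kappa^2}{\tau}+\sqrt\kappa+\frac1{1-p}\min\Big\{\sqrt{\frac\kappa K},\ \frac\kappa K\Big\}\Big].$$

*Then $R^*=\Theta(R_0)$ if $K\le\kappa$. For every $K\ge2$, $R^*=\Omega(R_0)$ and $R^*=O(R_0\log^2R_0)$.*

*Proof.* Theorem 2 gives each of the three terms as a lower bound. For the upper bound, let $N_0$ be the bracket, take $J$ from Corollary 2, and set $\rho_k(l)=1-p$. Choose $N=\lceil CN_0\rceil$ if $K\le\kappa$, and $N=\lceil CN_0\ln^2R_0\rceil$ otherwise. Then $\ell=O(\ln C+\ln R_0)$, and each term of (3) is at most $\epsilon/4$ for a large absolute constant $C$. □

## VI. Conclusion

A coupling with memory makes variance reduction for pruned uploads possible without smoothness. For client-wise stationarity, the resulting uplink cost is nearly optimal among zero-respecting protocols in the range (4). Our upper bound does not cover the standard Goldstein criterion, and our lower bound does not cover arbitrary bit encodings. Closing the logarithmic gap for $K>\kappa$ and reducing the total computation remain open.

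## Appendix A: Proofs of the Upper Bound

We omit the index $k$ when treating one device. Throughout, $\|e_r\|\le2G$, and $u$, $d_r$ and $\omega_r$ have norm at most $U$.

### A. Proof of Lemma 1

If $v$ is determined before round $r$, then $\mathcal Q_rv-v$ has conditional mean zero and conditional second moment at most $\|v\|^2/\rho$. Such errors are uncorrelated across rounds and across devices. The vectors $e_r$, $h_r$ and $v_r$ are all determined before round $r$.

*Type A.* The error is $\mathcal Q_rv-v$ with $v=e_r-h_r$. Let $b_0=0$ and $b_{r+1}=b_r+\rho(e_r-b_r)$. Then $e_r-b_r=\sum_{j\ge1}\rho(1-\rho)^{j-1}(e_r-e_{r-j})$. By convexity,

$$\sum_r\|e_r-b_r\|^2\le\mathcal V/\rho.$$

Restrict all vectors to one layer, whose selection probability is $\rho'\ge\rho$. Conditionally on the past,

$$\begin{aligned}\mathbb E\|h_{r+1}-b_{r+1}\|^2&=\rho'(1-\rho)^2\|e_r-b_r\|^2+(1-\rho')\|h_r-b_r-\rho(e_r-b_r)\|^2\\&\le(1-\rho'/2)\|h_r-b_r\|^2+3\rho'\|e_r-b_r\|^2,\end{aligned}$$

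by Young's inequality with parameter $\rho'/2$. Summing over $r$ gives $\sum_r\mathbb E\|h_r-b_r\|^2\le6\sum_r\mathbb E\|e_r-b_r\|^2$ in each layer, and hence for the full vectors. Since $\|e_r-h_r\|^2\le3\|e_r-b_r\|^2+\frac32\|h_r-b_r\|^2$, we obtain $\sum_r\mathbb E\|e_r-h_r\|^2\le12\,\mathbb E\mathcal V/\rho$. The claim follows.

*Type B.* Put $\eta_r=\mathcal Q_rv_r-v_r$. The two filters are inverse to each other, so $\hat e_r-e_r=\sum_{j\le r}\psi_j^-\eta_{r-j}$. From $\psi_j^-=\frac{2j-1}{2j}\psi_{j-1}^-$, induction gives $(\psi_j^-)^2\le1/(j+1)$. Therefore

$$\sum_{r<R}\mathbb E\|\hat e_r-e_r\|^2\le\frac\ell\rho\sum_{r<R}\mathbb E\|v_r\|^2.$$

The Fourier series of $|\sin|$ gives, for complex $x$ with $|x|=1$,

$$|1-x|=\frac4\pi\sum_{j\ge1}\frac{|1-x^j|^2}{4j^2-1}.$$

Apply Parseval's identity to the zero-extended sequence $(e_r)$. We have $V_j=V_R$ for $j\ge R$, and $\sum_{j\ge R}(4j^2-1)^{-1}=1/(4R-2)$. Hence, on every sample path,

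$$\sum_{r<R}\|v_r\|^2\le\frac4\pi\sum_{j\ge1}\frac{V_j}{4j^2-1}\le\sum_{j<R}\frac{V_j}{j^2}+\frac{V_R}{R}=\ell\,\mathcal V.\qquad\square$$

### B. Proof of Lemma 2

Define $n_r=\zeta_r-\sum_{j\ge0}c_je_{r-j}$. This is $c_0$ times the residual of the projection that defines $e_r$. Also $\sum_jc_j\le2/\lambda$. Consequently,

$$\|n_r-\zeta_r\|\le\delta/4,\qquad e_r=2G\,n_r/\|n_r\|\quad\text{whenever }n_r\ne0.\tag{5}$$

Let $\chi_r=(d_r-d_{r-1})-(\omega_r-\omega_{r-1})$, so that $y_{r+1}-w_{r+1}=\zeta_r+\chi_r$. Taking differences, with $n_{-1}=\chi_{-1}=0$, gives

$$d_r-\omega_r=(n_r-n_{r-1})+\frac1\lambda\Big[(e_r-e_{r-1})+\sum_j\theta_j(e_r-e_{r-j})\Big]+(\chi_r-\chi_{r-1}).$$

We take the inner product with $e_r$ and sum over $0\le r<R$.

- By (5), $\langle e_r,n_r-n_{r-1}\rangle\ge2G(\|n_r\|-\|n_{r-1}\|)$. The first part contributes at least $2G\|n_{R-1}\|$.
- Since $\sum_r\langle e_r,e_r-e_{r-j}\rangle=V_j/2$, the second part contributes $(V_1+\mathcal V)/(2\lambda)$.
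- Since $e_R=0$, the third part equals $\sum_r\langle e_r-e_{r+1},\chi_r\rangle\ge-V_1/(2\lambda)-\frac\lambda2\sum_r\|\chi_r\|^2$.

To finish, use $\|\chi_r\|^2\le2\|d_r-d_{r-1}\|^2+2\|\omega_r-\omega_{r-1}\|^2$ and

$$\|y_R-w_R\|\le\|n_{R-1}\|+\delta/4+4U\le\|n_{R-1}\|+\delta/2.\qquad\square$$

### C. Proof of Theorem 1

For a window $I$, let $\bar g_I^k$ be the average of device $k$'s $N\tau_k$ stochastic subgradients. Let $\bar\nabla_I^k$ be the average of $g_k$ at the same query points, and let $\bar e_I^k$ be the average force. Put $z_r=\sum_kq_ke_r^k$, with window average $\bar z_I$, and put $\nu_r=\sum_kq_k(\hat e_r^k-e_r^k)$.

*Step 1: clients.* Let $u_t$ and $g_t$, $1\le t\le\tau$, be the velocities and subgradients used in round $r$. Then $d_r=\tau^{-1}\sum_tu_t$. Let $\|v\|\le U$. Nonexpansiveness of the projection gives

$$\begin{aligned}\frac1\tau\Big\langle g_t+e_r+\frac\mu4(u_t-d_{r-1}),\,u_t-v\Big\rangle\le{}&\frac\mu2\big(\|u_t-v\|^2-\|u_{t+1}-v\|^2\big)\\&+\frac{\|g_t+e_r\|^2}{\mu\tau^2}+\frac{\mu\|u_t-d_{r-1}\|^2}{16\tau^2}.\end{aligned}$$

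Substitute $2\langle u_t-d_{r-1},u_t-v\rangle=\|u_t-v\|^2-\|d_{r-1}-v\|^2+\|u_t-d_{r-1}\|^2$, sum over $t$, and apply Jensen's inequality. This yields

$$\frac1\tau\sum_t\langle g_t+e_r,u_t-v\rangle\le W_r-W_{r+1}-\frac\mu{16}\|d_r-d_{r-1}\|^2+\frac1{\mu\tau^2}\sum_t\|g_t+e_r\|^2,$$

where $W_r=\frac\mu2\|u_1-v\|^2+\frac\mu8\|d_{r-1}-v\|^2\in[0,\frac52\mu U^2]$ is evaluated at the start of round $r$.

This inequality holds pathwise for every $v$. In each window, choose $v$ of length $U$ opposite to $\bar g_I+\bar e_I$. By Assumption 2, the conditional mean of $\langle g_t,u_t\rangle/\tau$ is the change of $F_k$ in that step, and $\mathbb E\|g_t+e_r\|^2\le M_k$. Using $\mu_k\ge16\lambda_k$, we get

$$\begin{aligned}\mathbb E\Big[&NU\sum_I\|\bar g_I^k+\bar e_I^k\|+F_k(y_R^k)-F_k(0)+\sum_r\langle e_r^k,d_r^k\rangle+\lambda_k\sum_r\|d_r^k-d_{r-1}^k\|^2\Big]\\&\le\frac52J\mu_kU^2+\frac{RM_k}{\mu_k\tau_k}.\end{aligned}\tag{6}$$

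*Step 2: server.* The optimality condition of the server's projection gives, for $\|v\|\le U$,

$$\langle z_r+\nu_r,v-\omega_r\rangle\le\frac{\mu_0}{2}\big(\|\omega_{r-1}-v\|^2-\|\omega_r-v\|^2-\|\omega_r-\omega_{r-1}\|^2\big).$$

In each window, choose $v$ of length $U$ along $\bar z_I$. With $Y=\sum_r\|\omega_r-\omega_{r-1}\|^2$, we obtain

$$NU\sum_I\|\bar z_I\|-\sum_r\langle z_r,\omega_r\rangle+\frac{\mu_0}{2}Y\le2J\mu_0U^2+\Xi,\tag{7}$$

where $\Xi=\sum_r\langle\nu_r,\omega_r\rangle+U\sum_I\|\sum_{r\in I}\nu_r\|$.

*Step 3: pruning error.* Split $\nu_r=\nu_r^A+\nu_r^B$ by encoder type, and define

$$\mathcal D=\sum_k\frac{q_k\,\mathbb E\mathcal V_k}{2\lambda_k}<\infty,\qquad \beta=2\ell^2\max_{k\text{ of type B}}\frac{q_k\lambda_k}{\rho_k}.$$

Lemma 1 gives $\sum_r\mathbb E\|\nu_r^A\|^2\le\alpha\mathcal D$ and $\sum_r\mathbb E\|\nu_r^B\|^2\le\beta\mathcal D$. The $\nu_r^A$ are martingale differences, so they are orthogonal and $\mathbb E\langle\nu_r^A,\omega_{r-1}\rangle=0$. By the Young and Cauchy–Schwarz inequalities and $\mu_0\ge4\alpha$,

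$$\begin{aligned}\mathbb E\Xi&\le\frac{\mu_0}{4}\mathbb EY+\frac{\alpha\mathcal D}{\mu_0}+U\sqrt{J\alpha\mathcal D}+2U\sqrt{R\beta\mathcal D}\\&\le\frac{\mu_0}{4}\mathbb EY+\mathcal D+J\alpha U^2+2R\beta U^2.\end{aligned}\tag{8}$$

*Step 4: cancellation.* Add the expectation of (7) to the $q_k$-weighted sum of (6), and apply Lemma 2 and (8). The terms in $\mathcal D$ and in $\|d_r^k-d_{r-1}^k\|^2$ cancel. The terms in $Y$ can be dropped because $\mu_0/4\ge\sum_kq_k\lambda_k$. Moreover, $F_k(y_R^k)+G_k\|y_R^k-w_R\|\ge F_k(w_R)$. Dividing by $RU$ leaves

$$\begin{aligned}\frac1J\sum_I\mathbb E\Big[\|\bar z_I\|+\sum_kq_k\|\bar g_I^k+\bar e_I^k\|\Big]\le{}&\frac{\Delta+\bar G\delta}{RU}+\sum_kq_k\Big(\frac{5\mu_kU}{2N}+\frac{M_k}{\mu_k\tau_kU}\Big)\\&+\frac{(2\mu_0+\alpha)U}{N}+2\beta U.\end{aligned}$$

Orthogonality of the oracle errors gives $\mathbb E\|\bar g_I^k-\bar\nabla_I^k\|\le\sqrt{M_k/(N\tau_k)}$. Set $X_I=\|\bar z_I\|+\sum_kq_k\|\bar\nabla_I^k+\bar e_I^k\|$. Substituting the parameters, with $\lambda_kU=G_k/N$, we find

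$$\begin{aligned}\frac1J\sum_I\mathbb EX_I\le{}&\frac{16N(\Delta+\bar G\delta)}{\delta R}+\frac92\sum_kq_k\sqrt{\frac{M_k}{N\tau_k}}+\frac{48\bar G}{N^2}\\&+216\max_{\text{type A}}\frac{q_kG_k}{(\rho_kN)^2}+4\max_{\text{type B}}\frac{\ell^2q_kG_k}{\rho_kN}.\end{aligned}\tag{9}$$

*Step 5: stationarity.* Let $I$ start at round $r_0$. We claim that each device has a vector $g_*^k\in\partial_\delta F_k(w_{r_0})$ with $\|g_*^k+\bar e_I^k\|\le4\|\bar\nabla_I^k+\bar e_I^k\|$. Put $x=y_{r_0}^k-w_{r_0}$.

Suppose first that $\|x\|\le15\delta/16$. All queries of the window lie within $NU=\delta/16$ of $y_{r_0}^k$, so we may take $g_*^k=\bar\nabla_I^k$.

Otherwise, (5) gives, for every $r\in I$,

$$\|n_r-x\|\le\delta/4+2NU=3\delta/8<\tfrac25\|x\|.$$

Hence $n_r\ne0$, and the cosine of its angle with $x$ exceeds $0.9$. By (5), $\|\bar e_I^k\|\ge1.8G_k$, and so $\|\bar\nabla_I^k+\bar e_I^k\|\ge0.8G_k$. Any $g_*^k\in\partial F_k(w_{r_0})$ satisfies $\|g_*^k+\bar e_I^k\|\le3G_k$, which proves the claim.

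It follows that $\mathcal S_\delta(w_{r_0})\le\|\sum_kq_kg_*^k\|\le4X_I$. Each device uses the encoder that attains the minimum in (3), so (9) proves the theorem. □

## Appendix B: Proof of the Lower Bound

Notation introduced here is local to this appendix. We write $[x]_a^b$ for $x$ clipped to $[a,b]$. All functions below are Lipschitz and semialgebraic, so they satisfy Assumption 2 with exact subgradients. We verify derivative bounds almost everywhere. The bounds are continuous in the point, so they also apply to Clarke subgradients and directional derivatives.

### A. An Outer Chain

**Lemma 3.** *For $B\ge1$ and an integer $H\ge1$, there is a function $\Phi(s,\xi)$ on $\mathbb R^H\times\mathbb R^H$ with the following properties.*

*(a) $\|\nabla_\xi\Phi\|\le16B$ and $\|\nabla_s\Phi\|=O(\sqrt H+B^2)$.*

*(b) $\Phi(0,0)\le0$ and $\Phi(s,\xi)\ge-282H-14B^2-2B\|\xi\|$.*

*(c) Near a point with $s_i=0$ for $i\ge j$ and $\xi_i=0$ for $i>j$, the function depends only on $(s_i,\xi_i)_{i<j}$ and $s_j+\xi_j$.*

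*(d) For every $s^\circ$ with $s_H^\circ=0$ there is an index $j$ such that, for all $t\ge0$, we have $\partial\Phi/\partial s_j\le-1+7t$ whenever $\|s-s^\circ\|\le t$ and $\|\xi\|\le(4+2t)B$.*

*Proof.* Let $\phi$ be continuous, with $\phi(0)=0$, slope one on $(-\infty,-1)\cup(1,7)$, and slope zero elsewhere. Then $\phi\le6$. Define

$$p_j=\xi_j+[s_j]_{-3}^{3},\qquad v_j=[p_j+4]_0^{14B},$$

$$\alpha_1=1,\qquad \alpha_j=\big([s_{j-1}-3]_0^1\big)^2\quad(j\ge2),\qquad \beta_j=\alpha_j\Big(1-B^{-2}\sum_{i>j}\alpha_i\Big)_+,$$

$$\Phi=-47\sum_j\phi(s_j)-\sum_j\beta_jv_j+14B\,\big\|\big((-3-p_j)_+\big)_j\big\|.$$

Note that $v_j\le|\xi_j|+7$ and $(-3-p_j)_+\le|\xi_j|$, and that $\Phi$ is nonincreasing in each $p_j$.

The set $\mathcal J=\{j:\sum_{i>j}\alpha_i\le B^2\}$ is a final segment of indices, and $\sum_{j\in\mathcal J}\alpha_j\le2B^2$. Outside $\mathcal J$, $\beta_j$ vanishes locally. Thus $\sum_j\beta_j\le2B^2$ and $\|\beta\|\le\sqrt2B$. This proves (b), and it bounds the gradient with respect to $p$, and hence $\xi$, by $16B$.

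With $v$ fixed, the derivative of $\sum_j\beta_jv_j$ with respect to $\alpha_i$ vanishes for $i\notin\mathcal J$ and has absolute value at most $28B$. It is also at least

$$-B^{-2}\sum_{j\in\mathcal J}\alpha_jv_j\ge-14-\sqrt2\,\|\xi\|/B.$$

Since $0\le d\alpha_i/ds_{i-1}\le2\sqrt{\alpha_i}$, the dependence through $\alpha$ contributes at most $56\sqrt2B^2$ to $\|\nabla_s\Phi\|$. This completes (a).

Near a point as in (c), we have $\phi(s_i)=0$ and $p_i=s_i+\xi_i$ for $i\ge j$. We also have $\alpha_i=(-3-p_i)_+=0$ for $i>j$. This proves (c).

For (d), observe that $\alpha_{j+1}$ varies only for $s_j\in[3,4]$, where $\phi'=1$. The estimates above give, for every $j$,

$$\frac{\partial\Phi}{\partial s_j}\le(-7+6t)\,\phi'(s_j)+\mathbf 1\{|s_j|<3\}\frac{\partial\Phi}{\partial p_j}.$$

For $t\ge1$ this is at most $6t\le-1+7t$. For $t<1$ we distinguish two cases.

If some $s_j^\circ$ lies in $(-\infty,-2]\cup[2,6]$, choose that $j$. Then $\phi'(s_j)=1$, and the derivative is at most $-1$.

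Otherwise every $s_i^\circ$ lies in $(-2,2)\cup(6,\infty)$. Let $j-1$ be the last index with $s_{j-1}^\circ>6$, or let $j=1$ if there is none. Then $j\le H$, $\beta_j=1$, $|s_j|<3$ and $\|\xi\|\le6B$. If $p_j>-4$, then $0<p_j+4<14B$, so $-\beta_jv_j$ has slope $-1$ in $p_j$. If $p_j\le-4$, the last term of $\Phi$ has slope at most $-14B/(6B)<-1$. □

### B. One Chain with Private Links

Fix integers $n\ge2$ and $P\ge1$, and set $B=n\sqrt P$ and $\Lambda=64nB$. A chain $z$ has the ordered coordinates

$$x_{1,1},\dots,x_{1,n},s_1,\ \dots,\ x_{H,1},\dots,x_{H,n},s_H.$$

Put $x_{j,n+1}=s_j/\sqrt n$ and $\xi_j=\sqrt n\,x_{j,1}-s_j$. Let $Dz$ list the $Hn$ differences $x_{j,i}-x_{j,i+1}$, $1\le i\le n$, which we call *private links*. Let $D_1z$ and $D_2z$ list those with odd and even $i$.

Both $D_1$ and $D_2$ have operator norm at most $\sqrt2$. The map $z\mapsto\xi$ has norm $\sqrt{n+1}\le2B$, and $\|\xi\|\le n\|Dz\|$ by Cauchy–Schwarz. Define

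$$A(z)=\Phi(s,\xi),\qquad \Psi_b(z)=\sqrt{1+\|D_bz\|^2}-1\quad(b=1,2).$$

By Lemma 3(a), $A$ is $O(\sqrt H+B^2)$-Lipschitz. By Lemma 3(b) and $\Psi_1+\Psi_2\ge\|Dz\|-2$, the function $A+\Lambda(\Psi_1+\Psi_2)$ has initial gap at most $282(H+B^2)$.

**Lemma 4.** *If $z$ has $s_H=0$, there is a vector $a$ with $\|a\|\le2$ such that, for all $z^0,z^1,z^2$ and $t_b=\|z^b-z\|$,*

$$\big\langle\nabla A(z^0)+\Lambda\nabla\Psi_1(z^1)+\Lambda\nabla\Psi_2(z^2),\,a\big\rangle\le-1+7t_0+\frac{3(t_1+t_2)}{\sqrt P}.$$

*Here $\nabla A(z^0)$ may be any Clarke subgradient.*

*Proof.* Suppose $\|Dz\|\le4\sqrt P$. Then $\|\xi(z^0)\|\le(4+2t_0)B$. Take $j$ from Lemma 3(d). Let $a=a_j$ have entries $1/\sqrt n$ on $x_{j,1},\dots,x_{j,n}$, entry one on $s_j$, and zeros elsewhere. It has norm $\sqrt2$ and changes neither $Dz$ nor $\xi$. Lemma 3(d) gives the claim.

Suppose instead that $\|Dz\|>4\sqrt P$. Let $a'$ have entries $s_j/\sqrt n-x_{j,i}$ on the $x$-coordinates and zeros on $s$. Then $Da'=-Dz$, $\xi(a')=-\xi(z)$ and $\|a'\|\le n\|Dz\|$. By Lemma 3(a),

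$$\langle\nabla A(z^0),a'\rangle\le16Bn\|Dz\|=\Lambda\|Dz\|/4.$$

Write $\nabla\Psi_b(z^b)=D_b^\top\nu$, where $\|\nu\|\le1$ and $\langle\nu,D_bz^b\rangle\ge\|D_bz^b\|-1$. Then

$$\langle\nabla\Psi_b(z^b),a'\rangle=-\langle\nu,D_bz\rangle\le-\|D_bz\|+1+3t_b.$$

Since $\|D_1z\|+\|D_2z\|\ge\|Dz\|>4$, the three terms total at most $-\Lambda\|Dz\|/4+3\Lambda(t_1+t_2)$. Take $a=4a'/(\Lambda\|Dz\|)$. □

### C. Uplink Volume and Rounds

*Instance.* Assume $2P\le K$. Partition the clients into groups $(i,b)\in[P]\times\{1,2\}$, each of total weight $q_{i,b}\ge1/(4P)$. Layer $l$ consists of $P$ chains $w^{i,l}$. Put $T=PL$ and $z^{i,l}=\sqrt T\,w^{i,l}$. A client in group $(i,b)$ holds

$$F_k(w)=\frac1T\sum_{i',l}A(z^{i',l})+\frac{\Lambda}{Tq_{i,b}}\sum_l\Psi_b(z^{i,l}).\tag{10}$$

The second term is $4\sqrt{2P}\Lambda$-Lipschitz, and $\sqrt P\Lambda=64B^2$. So each $F_k$ is $O(\sqrt H+B^2)$-Lipschitz. The objective $F$ is the average of $A+\Lambda(\Psi_1+\Psi_2)$ over the chains, and its initial gap is $O(H+B^2)$.

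*Nonstationarity.* Call a chain *unfinished* if its coordinate $s_H$ is zero. Suppose at least half of the chains of $w$ are unfinished. Place the vectors of Lemma 4, divided by $\sqrt T$, on these chains. This gives a direction $a$ with $\|a\|\le2$.

Let $\delta_0=1/52$. Evaluate the shared term of (10), and each group's private term, at separate points within distance $\delta_0$ of $w$. By Cauchy–Schwarz, the average of $t_0$ over all chains is at most $\delta_0$. For each group, the average of $t_b$ over its $L$ chains is at most $\sqrt P\delta_0$. By Lemma 4, the weighted sum of these gradients has inner product at most $-\frac12+13\delta_0=-\frac14$ with $a$. This bound is preserved under convex combinations of each of the $2P+1$ gradients. Therefore

$$\mathcal S_{\delta_0}(w)\ge1/8.\tag{11}$$

*Counting uploads.* Fix a chain $(i,l)$. A party's *progress* is the position of the last coordinate of this chain that it knows. By Lemma 3(c) and the form of $\nabla\Psi_b$, a query increases progress by at most one. It can cross a private link only if the client belongs to the group that owns the link.

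By induction, no client passes a private link that it does not own before the server has passed it. Since $n\ge2$, any four consecutive links include a private link that the client does not own. Hence each client is at most three coordinates ahead of the server's progress at the last broadcast.

It follows that the server passes at most three private links per round. It does so only in rounds in which group $(i,1)$ or $(i,2)$ uploads layer $l$. Finishing the chain thus takes at least $Hn/3$ such rounds. The uploads counted for different chains are distinct, and each has volume $1/L$.

*Scaling.* Replace $F_k(w)$ by $832\,\epsilon\delta\,F_k(w/(52\delta))$. Then (11) becomes $\mathcal S_\delta\ge2\epsilon$. By Markov's inequality, a successful protocol finishes more than half of the chains with probability at least $1/2$. Hence

$$\sum_k\mathbb EQ_k\ge PHn/12,\qquad R\ge Hn/3.$$

For an absolute constant $C_1\ge1$, the scaled losses are $C_1\epsilon(\sqrt H+B^2)$-Lipschitz, and the gap is at most $C_1\epsilon\delta(H+B^2)$. Set

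$$\kappa'=\frac{\kappa}{2C_1},\qquad H=\Big\lfloor\frac{\Delta}{2C_1\delta\epsilon}\Big\rfloor,\qquad n=\big\lfloor\sqrt{\kappa'/P}\big\rfloor.$$

Condition (4) says $\kappa\le\Delta/(\delta\epsilon)\le c\kappa^2$, which also forces $\kappa\ge1/c$. For small $c$ and any $1\le P\le\min\{K/2,\kappa'/4\}$, we have $H\ge1$, $n\ge2$ and $B^2\le\kappa'$. The instance is then $G$-Lipschitz with gap at most $\Delta$.

The largest such integer $P$ gives $Pn=\Omega(\min\{\sqrt{K\kappa},\kappa\})$, which proves the volume bound. The choice $P=1$ gives $R=\Omega(\frac{\Delta}{\delta\epsilon}\sqrt\kappa)$.

### D. Local Steps

For sequential queries, the remaining bound is due to Kornowski [13]. We need a version that holds for any number of parallel clients.

Use one chain with the same coordinates, padded with unused coordinates to fill $L$ equal layers. Take $B=1$ in Lemma 3, and let $\eta=n^{-3/2}H^{-1/2}$. Redefine $\xi$ by

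$$\nu_{j,n+1}=\frac{s_j}{\sqrt n},\qquad \nu_{j,i}=[x_{j,i}]_{\nu_{j,i+1}-\eta}^{\nu_{j,i+1}+\eta},\qquad \xi_j=\sqrt n\,\nu_{j,1}-s_j.$$

Give every client the loss $\Phi(s,\xi)$.

The map $z\mapsto\xi$ is $2\sqrt n$-Lipschitz, is invariant along each $a_j$, and satisfies $\|\xi\|\le1$. By Lemma 3, the loss is $O(\sqrt H+\sqrt n)$-Lipschitz and has gap $O(H)$. Lemma 3(d), applied along $a_j$, gives (11) whenever $s_H=0$.

If $x_{j,i}$ and all later coordinates vanish, then $\nu_{j,i}=x_{j,i}$ in a neighborhood of the point. Together with Lemma 3(c), this shows that a query increases progress by at most one. The largest progress among all parties therefore grows by at most $\tau$ per round, and success requires $R\tau\ge Hn$.

Apply the same scaling, with $H$ a small constant multiple of $\Delta/(\delta\epsilon)$ and $n$ a small constant multiple of $\kappa^2$. By (4), the instance is admissible, and $R\tau=\Omega(\frac{\Delta}{\delta\epsilon}\kappa^2)$. This completes the proof of Theorem 2. □

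## References

[1] J. Dogani, R. Namvar, M. Khodarahmi, F. Khunjush, and N. Laoutaris, "FLEAT: Energy-accuracy trade-off in federated learning over heterogeneous edge devices."

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan, "On biased compression for distributed learning," *JMLR*, 2023.

[4] J. Wang and G. Joshi, "Adaptive communication strategies to achieve the best error-runtime trade-off in local-update SGD," *MLSys*, 2019.

[5] Z. Zhu et al., "FedLP: Layer-wise pruning mechanism for communication-computation efficient federated learning," arXiv:2303.06360.

[6] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269.

[7] E. Gorbunov, K. Burlachenko, Z. Li, and P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," *ICML*, 2021.

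[8] I. Fatkhullin, A. Tyurin, and P. Richtárik, "Momentum provably improves error feedback!" arXiv:2305.15155.

[9] X. Huang, P. Li, and X. Li, "Stochastic controlled averaging for federated learning with communication compression," arXiv:2308.08165.

[10] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612.

[11] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," *ICML*, 2020.

[12] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *ICML*, 2023.

[13] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780.

[14] E. Sahinoglu and S. Shahrampour, "An online optimization perspective on first-order and zero-order decentralized nonsmooth nonconvex stochastic optimization," arXiv:2406.01484.

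[15] C. Chen, X. Chen, W. Gao, and L. Luo, "Decentralized nonsmooth nonconvex optimization with client-data sampling," arXiv:2601.19381.

[16] Y. Wan, L. Xue, H. Bai, T. Wei, and M. Song, "Dimension-free decentralized nonsmooth nonconvex stochastic optimization," arXiv:2610.05789.

[17] S. Zhang, N. Xiao, and X. Liu, "Decentralized stochastic subgradient-type methods with communication compression for nonsmooth nonconvex optimization," arXiv:2607.01755.

[18] B. Grimmer and Z. Jia, "Goldstein stationarity in Lipschitz constrained optimization," arXiv:2310.03690.

[19] S. Zhang, A. Choromanska, and Y. LeCun, "Deep learning with elastic averaging SGD," *NeurIPS*, 2015.

[20] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, 2011.

[21] G. Lan, "Gradient sliding for composite optimization," arXiv:1406.0919.

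[22] F. Patitucci, R. Jiang, and A. Mokhtari, "Improving online-to-nonconvex conversion for smooth optimization via double optimism," arXiv:2510.03167.

[23] H. Fichtenberger, M. Henzinger, and J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation," *ICML*, 2023.

[24] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[25] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[26] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, 2020.
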